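# Same-Layer Queries on RDF Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-free path queries were introduced to RDF with the same-generation query as their motivating example, and were used to look for classes in the same layer of a hierarchy. Under multiple inheritance, generations and layers differ. We ask whether context-free SPARQL (cfSPARQL) can compute layers, where the layer of a class is its shortest distance to the top class. On acyclic hierarchies it can compare them, using one linear grammar and negation. If cycles are allowed, it cannot, and neither can stratified Datalog without built-in order or arithmetic. A relation between layers is then expressible exactly when it ignores all differences above some fixed threshold. The proof shows that on suitable expanders of large girth, every stratified Datalog query depends only on bounded distances between its arguments. Consequently, the distance query of Kolaitis and Papadimitriou is expressible neither in stratified Datalog nor in transitive closure logic, even on finite connected regular graphs.

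## 1 Introduction

Class hierarchies are among the most common structures in RDF data, and navigating them requires recursion. Regular path queries find the ancestors of a class, but cannot compare the lengths of two paths. Building on the context-free path queries of Hellings [9], Zhang, Feng, Wang, Rao and Wu [19] therefore proposed cfSPARQL, in which a triple pattern may contain a context-free grammar.

Their experiments use two grammars, described as returning the concepts in the same layer and in adjacent layers of a hierarchy. The first is a same-generation grammar. When a class has several superclasses, however, it can belong to several generations, and this grammar does not compute layers (Example 1). This raises a question that, to our knowledge, has not been asked: *can any cfSPARQL query compute the layers of a hierarchy?* A grammar can state that two paths have equal length. The difficulty is to state that both are shortest.

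The question leads to an older one. Kolaitis and Papadimitriou [11] showed that the *distance query* $d(x,y)\le d(x',y')$ is expressible in inflationary Datalog. We know of no earlier result deciding whether a stratified program can express it. Dahlhaus [5] and Kolaitis [10] separated stratified Datalog from fixpoint logic by game trees, and Grädel and McColm [8] proved hierarchy theorems within it. The game-tree argument exploits bounded quantifier alternation. That is no obstacle for the distance query, which is an infinite Boolean combination of the existential formulas "$d(x,y)\le n$" and "$d(x',y')\le n$". More recently, Figueira, Lin and Peterfreund [7] embedded basic GQL without path restrictors in transitive closure logic. Their complexity-theoretic evidence that restrictors go beyond this logic concerns `trail` and `acyclic`, rather than `shortest`.

Throughout the paper, graphs are finite and query languages have no built-in order, arithmetic or aggregation. Our contributions are as follows.

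- On acyclic hierarchies, cfSPARQL expresses the same-layer and adjacent-layer queries. Stratified Datalog expresses exactly those relations between layers that are decidable in polynomial time in unary notation. If layers are instead measured by longest paths, cfSPARQL cannot compare them.
- Every stratified Datalog query collapses, on a family of regular expanders of large girth and degree, to a condition on bounded distances (Theorem 1).
- On hierarchies that may contain cycles, stratified Datalog and cfSPARQL express only those relations between layers that plain SPARQL already expresses (Theorem 2). Likewise, stratified Datalog cannot express the distance query, the parity of a distance, or membership in a shortest path.

Our proof uses several known ideas. The existential pebble game for Datalog is due to Kolaitis and Vardi [12], and closures in sparse graphs go back to Shelah and Spencer [18]. Nešetřil and Zhu [15] and Atserias [3] used large girth against patterns of bounded treewidth. Dawar and Kreutzer [6] used acyclicity to measure path lengths in fixpoint logic. The new step is to play the game from an expander into a much smaller one, which eliminates a whole recursive stratum and can be repeated through negation. A quantifier for unique shortest walks has been studied for a different purpose, zero-one laws, in [20].

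**Organization of the paper.** Section 2 recalls the languages. Section 3 defines layer queries, and Section 4 treats acyclic hierarchies. Section 5 proves the collapse theorem, which Section 6 applies to hierarchies with cycles. Section 7 concludes.

## 2 Preliminaries

In this section, we recall cfSPARQL and stratified Datalog.

### 2.1 Context-free SPARQL

**RDF graphs and paths.** An RDF graph is a finite set of triples of IRIs. We write $\mathit{sc}$ for `rdfs:subClassOf` and $\top$ for `owl:Thing`. The terminals of a grammar are the navigation steps of [19], each of which stays at an IRI or moves between two positions of a triple. Our own grammars use three of them:

- ${\uparrow}=\mathit{next}{::}\mathit{sc}$ moves from $u$ to $v$ along a triple $(u,\mathit{sc},v)$;
- ${\downarrow}=\mathit{next}^{-1}{::}\mathit{sc}$ is its inverse;
- $\mathit{self}{::}\top$ tests that the current node is $\top$.

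For a non-terminal $\beta$, the pattern $(?x,\beta,?y)$ returns the pairs joined by a sequence of steps whose labels form a word derived from $\beta$. Nodes may be repeated.

**Patterns.** A cfSPARQL pattern is built from these patterns and ordinary triple patterns using AND, UNION, OPT, FILTER and SELECT. As in [17], filters are Boolean combinations of equalities and tests $\mathrm{bound}(?x)$.

Suppose that $P_1$ and $P_2$ always bind all their output variables, and that the output variables of $P_2$ belong to the set $X$ of those of $P_1$. Their difference is expressible in the usual way [2], with fresh variables $?s,?p,?o$:
$$P_1\ \mathrm{MINUS}\ P_2:=\mathrm{SELECT}_X\big((P_1\ \mathrm{OPT}\ (P_2\ \mathrm{AND}\ (?s,?p,?o)))\ \mathrm{FILTER}\ \neg\mathrm{bound}(?s)\big).$$

### 2.2 Stratified Datalog

A *stratified program* is a finite sequence of Datalog programs, called strata. Each stratum may use equality, the input relations and the relations defined in earlier strata, all possibly negated [1]. Variables range over the active domain.

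Stratified Datalog contains first-order logic and transitive closure logic FO(TC) [4]. It also contains cfSPARQL. Indeed, the productions of a grammar are Datalog rules, and the SPARQL operators are first-order definable [2].

## 3 Layer queries

In this section, we define the queries to be studied.

A *hierarchy* is an RDF graph whose triples all have predicate $\mathit{sc}$ and whose subjects and objects, called *classes*, are different from $\mathit{sc}$. We require that $\top$ is a class and that every class reaches $\top$ by $\uparrow$-steps. A hierarchy is *acyclic* if no nonempty sequence of $\uparrow$-steps returns to its start.

**Definition 1.** The *layer* $\mathrm{lay}(u)$ of a class $u$ is the least number of $\uparrow$-steps leading from $u$ to $\top$. In an acyclic hierarchy, the *depth* $\mathrm{dep}(u)$ is the greatest such number. For $S\subseteq\mathbb N^r$, the *layer query* $L_S$ returns the tuples of classes $(u_1,\dots,u_r)$ with
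$$(\mathrm{lay}(u_1),\dots,\mathrm{lay}(u_r))\in S.$$

The *same-layer* query is given by $S=\{(n,n):n\in\mathbb N\}$, and the *adjacent-layer* query by $S=\{(n,n+1):n\in\mathbb N\}$. We call $S$ a *threshold set* if, for some $t$, membership of $(n_1,\dots,n_r)$ in $S$ depends only on the numbers $\min(n_i,t+1)$. Neither of these two sets is a threshold set.

**Example 1.** Consider the hierarchy
$$\{(A,\mathit{sc},\top),\ (B,\mathit{sc},A),\ (B,\mathit{sc},\top),\ (C,\mathit{sc},A)\}.$$
The layers of $A,B,C$ are $1,1,2$, and their depths are $1,2,2$. The same-generation grammar $\sigma\to{\uparrow}\,\sigma\,{\downarrow}\mid\epsilon$ relates $B$ to $C$, which have different layers. It also relates $A$ to $B$, which have different depths. With the arrows exchanged, as printed in [19], it relates $A$ to $\top$.

**Remark 1.** Removing $(B,\mathit{sc},\top)$ from this example puts $B$ and $C$ in the same layer. The same-layer query is therefore not monotone, and no union of conjunctive context-free path queries expresses it.

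## 4 Expressivity on acyclic hierarchies

In this section, we show that layers can be compared in acyclic hierarchies. The idea is to use depths as a scale against which layers are measured.

Consider the following variant of a non-terminal from the second experimental query of [19]:
$$\beta\ \to\ {\uparrow}\,\beta\,{\downarrow}\ \mid\ \beta\,{\downarrow}\ \mid\ \mathit{self}{::}\top .$$
It derives the words ${\uparrow}^m(\mathit{self}{::}\top){\downarrow}^n$ with $m\le n$. Thus, in an acyclic hierarchy, $(?x,\beta,?z)$ returns exactly the pairs of classes with $\mathrm{lay}(x)\le\mathrm{dep}(z)$.

**Proposition 1.** *On acyclic hierarchies, cfSPARQL expresses the relation $\mathrm{lay}(x)<\mathrm{lay}(y)$, the same-layer query and the adjacent-layer query.*

*Proof.* Along a longest path from a class $x$ to $\top$, the depth decreases by exactly one at each step. Since $\mathrm{lay}(x)\le\mathrm{dep}(x)$, some class $z$ on this path has $\mathrm{dep}(z)=\mathrm{lay}(x)$. Hence
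$$\mathrm{lay}(x)<\mathrm{lay}(y)\iff\exists z\ \ \mathrm{lay}(x)\le\mathrm{dep}(z)<\mathrm{lay}(y).$$
The pattern $\mathit{Cl}(?y):=\mathrm{SELECT}_{\{?y\}}(?y,\beta,?w)$ returns all classes. The comparison is therefore expressed by
$$\mathit{Less}(?x,?y):=\mathrm{SELECT}_{\{?x,?y\}}\big(((?x,\beta,?z)\ \mathrm{AND}\ \mathit{Cl}(?y))\ \mathrm{MINUS}\ (?y,\beta,?z)\big).$$
The same-layer query is
$$((\mathit{Cl}(?x)\ \mathrm{AND}\ \mathit{Cl}(?y))\ \mathrm{MINUS}\ \mathit{Less}(?x,?y))\ \mathrm{MINUS}\ \mathit{Less}(?y,?x).$$
The layers that occur form an initial segment of $\mathbb N$, so the adjacent-layer query is
$$\mathit{Less}(?x,?y)\ \mathrm{MINUS}\ \mathrm{SELECT}_{\{?x,?y\}}(\mathit{Less}(?x,?z)\ \mathrm{AND}\ \mathit{Less}(?z,?y)).\qquad\square$$

Once the layers are ordered, one more stratum can compute with them.

**Proposition 2.** *On acyclic hierarchies, $L_S$ is expressible in stratified Datalog if and only if $S$ is decidable in time polynomial in $n_1+\dots+n_r$.*

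*Proof.* Given a program for $L_S$, we decide $(n_1,\dots,n_r)\in S$ by running it on a tree consisting of $r$ chains of lengths $n_i+1$ below $\top$. This takes polynomial time.

Conversely, let $h$ be the largest layer. By Proposition 1, we can define a preorder on the classes whose quotient is $\{0,\dots,h\}$, together with its successor relation and its first and last layers. On structures with successor and endpoints, Datalog with negated input relations expresses every polynomial-time query [16, 1]. In particular, it expresses $S\cap\{0,\dots,h\}^r$. We run this program on the classes in a new stratum, after making all equalities explicit and replacing them by the same-layer relation. $\square$

Proposition 1 has no counterpart for longest paths.

**Proposition 3.** *No cfSPARQL pattern expresses $\mathrm{dep}(x)=\mathrm{dep}(y)$ on acyclic hierarchies.*

*Proof.* Fix a pattern. For $m,n\ge1$, let $K_{m,n}$ consist of two chains $u_1,\dots,u_m$ and $v_1,\dots,v_n$, named by IRIs that the pattern does not mention. Put $u_0=v_0=\top$, and include $(u_j,\mathit{sc},u_i)$ and $(v_j,\mathit{sc},v_i)$ for all $i<j$. Then $u_i$ and $v_i$ have depth $i$.

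A pair of elements of the active domain has one of finitely many *shapes*. The shape records whether each entry is $\top$, is $\mathit{sc}$, or lies in the first or second chain, and how entries in the same chain compare. The pair cuts the chains into at most four intervals, whose sizes form its *gap vector*.

Suppose that two pairs, possibly in different hierarchies $K_{m,n}$, have the same shape, and that the second gap vector dominates the first. Then an embedding fixing $\top$ and $\mathit{sc}$ sends the first pair to the second. Such embeddings preserve every context-free path relation of the pattern.

For each shape, the gap vectors satisfying such a relation therefore form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements. So each path relation, and hence the whole pattern, is uniformly first-order definable from the two linear orders. For large $m$, the Ehrenfeucht–Fraïssé game on linear orders shows that the pattern cannot distinguish $(K_{m,m},u_m,v_m)$ from $(K_{m,m+1},u_m,v_{m+1})$. $\square$

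## 5 Stratified Datalog on expanders of large girth

In this section, we find graphs on which no stratified program has a scale for measuring distances. Here *graph* means a finite simple undirected graph. Programs have the edge relation as input and contain no constants.

### 5.1 Loose graphs

**Types.** Let $d_G$ be the distance in $G$. For $t\ge1$, put
$$d^t_G(u,v)=\min(d_G(u,v),\,t+1).$$
The *$t$-type* of a tuple $\bar a$ is the matrix $(d^t_G(a_i,a_j))_{i,j}$. A query is *$t$-local* if there is a fixed set of $t$-types such that, in every graph, it returns the tuples whose types belong to that set. A *$t$-embedding* of a graph $F$ in $G$ is a map $f$ with $d^t_G(f(u),f(v))=d^t_F(u,v)$ for all vertices $u,v$ of $F$.

Let $\pi_m(u,v)$ be the probability that the simple random walk of length $m$ from $u$ ends at $v$.

**Definition 2.** Let $g\ge3$. A $D$-regular graph with $n$ vertices is *$g$-loose* if its girth exceeds $g$ and there is an integer $\ell\ge g$ such that
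$$D\ge g\ell^2\qquad\text{and}\qquad\frac1{2n}\le\pi_\ell(u,v)\le\frac2n\quad\text{for all }u,v.$$

Such a graph is connected, and is $g'$-loose whenever $3\le g'\le g$. The bounds on $\pi_\ell$ also hold for $\pi_m$ with $m\ge\ell$, because $\pi_{m+1}(u,v)$ is an average of values $\pi_m(u',v)$.

**Lemma 1.** *For every $g\ge3$ there is a $g$-loose graph.*

*Proof.* We use the following theorem of Lubotzky, Phillips and Sarnak [14]. Let $p,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. Then there is a $(p+1)$-regular graph on $n=q(q^2-1)/2$ vertices, of girth at least $2\log_pq$, all but one of whose eigenvalues have absolute value at most $2\sqrt p$.

By Linnik's theorem [13], the least prime congruent to $1$ modulo $M$ is bounded by a fixed polynomial in $M$. So there is an integer $c$, depending only on $g$, such that for every prime $p\equiv1\pmod4$ there is a prime $q\equiv1\pmod{4p^g}$ with $p^g<q\le p^c$. By quadratic reciprocity, $p$ is a square modulo $q$.

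The resulting graph has girth greater than $g$, and $2n\le p^{3c}$. Put $\ell=\max(g,12c)$. For $p\ge16$, the eigenvalue bound gives
$$|\pi_\ell(u,v)-1/n|\le(2/\sqrt p)^\ell\le p^{-\ell/4}\le1/(2n).$$
It remains to choose $p\ge g\ell^2$. $\square$

The rest of this section proves the following theorem.

**Theorem 1.** *For every stratified Datalog query $Q$ on graphs, there are $g$ and $t$ such that $Q$ agrees with one fixed $t$-local query on all $g$-loose graphs.*

### 5.2 Embedding forests

We first show that a $t$-embedding of a small forest can be extended by a leaf or by a long connecting path.

**Lemma 2.** *Let $G$ have girth greater than $2t+2$, and let $f$ be a $t$-embedding of a forest $F$ in $G$. Let $F'$ be obtained by attaching a new leaf $w$ to a vertex $u$ of $F$. For all but at most $|F|$ neighbours $y$ of $f(u)$, setting $f(w)=y$ gives a $t$-embedding of $F'$.*

*Proof.* Call a neighbour $y$ of $f(u)$ *bad for* $x\in F$ if some path of length at most $t$ joins $y$ to $f(x)$ and avoids $f(u)$. Two neighbours that are bad for the same $x$ would give a cycle through $f(u)$ of length at most $2t+2$. So at most $|F|$ neighbours are bad for some $x$.

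If $y$ is not bad for $x$, every path of length at most $t$ from $y$ to $f(x)$ passes through $f(u)$. Therefore
$$d^t_G(y,f(x))=\min\big(1+d^t_G(f(u),f(x)),\,t+1\big)=d^t_{F'}(w,x).\qquad\square$$

**Lemma 3.** *Let $G$ be $g$-loose with parameters $D,\ell$, where $g\ge2t+2$. Let $F'$ be obtained from a forest $F$ by joining vertices $u,v$ of different components with a path of length $3\ell$ whose inner vertices are new. If $|F'|\le s$ and $12s^2<D$, then every $t$-embedding $f$ of $F$ in $G$ extends to a $t$-embedding of $F'$.*

*Proof.* Map the new path to a uniformly random walk of length $3\ell$ from $f(u)$ to $f(v)$. Call the resulting map $f'$.

Divide the new path into three segments of length $\ell$. For $j=1,2,3$, let $F_j$ be $F'$ without the inner vertices of segment $j$. Thus $F_j$ is $F$ with pendant paths at $u$ and $v$, of total length $2\ell$.

Consider a second experiment, which maps these pendant paths to independent simple random walks from $f(u)$ and $f(v)$. Apply Lemma 2 at each of the $2\ell\le s$ steps. This experiment fails to give a $t$-embedding of $F_j$ with probability at most $s^2/D$.

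A particular pair of walks, ending at $y$ and $y'$, has probability $D^{-2\ell}$ in the second experiment. In the first experiment, its probability is
$$\frac{D^\ell\,\pi_\ell(y,y')}{D^{3\ell}\,\pi_{3\ell}(f(u),f(v))}\le4D^{-2\ell}.$$
So $f'$ fails to be a $t$-embedding of $F_j$ with probability at most $4s^2/D<1/3$. Hence some choice of $f'$ is a $t$-embedding of all three forests $F_j$.

Any two vertices of $F'$ belong to a common $F_j$. A path between them that leaves $F_j$ traverses all of segment $j$, and so has length at least $\ell>t$. Their truncated distances in $F_j$ and $F'$ therefore agree, and $f'$ is a $t$-embedding of $F'$. $\square$

### 5.3 Transferring derivations

**Closed sets.** A set $C$ of vertices of a graph $H$ is *$\rho$-closed* if it contains every path of length at most $\rho$ whose ends are in $C$. Intersections of $\rho$-closed sets are $\rho$-closed, so every set $X$ has a least $\rho$-closed superset $\mathrm{cl}(X)$. If $C$ is $\rho$-closed and $\rho\ge t$, then $d^t_{H[C]}$ and $d^t_H$ agree on $C$, where $H[C]$ is the induced subgraph.

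An *ear* of $C$ is a path of length at least two with its ends in $C$ and its inner vertices outside $C$. A set is $\rho$-closed exactly when it has no ear of length at most $\rho$. We will use the following immediate observation.

> (∗) If the girth of $H$ exceeds $|C|+\rho$, then $H[C]$ is a forest, and every ear of $C$ of length at most $\rho$ joins two different components of $H[C]$.

A *$(k,t)$-program* is a negation-free Datalog program with at most $k$ variables per rule, whose input relations are $t$-local queries. The next lemma transfers its derivations to a loose graph from any graph of sufficiently larger girth.

**Lemma 4.** *For all $k,t\ge1$ there is $g_0$ such that, for every $g_0$-loose graph $G$, there is $\rho\ge t$ with the following property. Let $H$ have girth greater than $(k+1)\rho$, let $C$ be $\rho$-closed in $H$, and let $f$ be a $t$-embedding of $H[C]$ in $G$. If $Q$ is defined by a $(k,t)$-program and $\bar b\in Q(H)$ has its entries in $C$, then $f(\bar b)\in Q(G)$.*

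*Proof.* Put $g_0=\max(2t+2,\ 109k^2(k+1)^2)$. Given $G$ with parameters $D,\ell$, put
$$\rho=3(k+1)\ell,\qquad s=k\rho.$$
Then $12s^2<D$. Closures below are $\rho$-closures in $H$.

*Claim 1. If $|X|\le k$, then $H[\mathrm{cl}(X)]$ is a forest with at most $s$ vertices, at most $k$ of which have degree three or more.*

Starting with $X$, repeatedly add an ear of length at most $\rho$. While the current set has at most $s$ vertices, (∗) shows that each addition reduces the number of components. There are thus at most $k-1$ additions, and the size never exceeds $k+(k-1)(\rho-1)\le s$. The final set is $\mathrm{cl}(X)$, and it induces a forest by (∗).

Every added vertex has degree at least two, so there are at most $k$ leaves. A forest has no more vertices of degree at least three than it has leaves.

*Claim 2. If $X\subseteq X'$ and $|X'|\le k$, then every $t$-embedding of $H[\mathrm{cl}(X)]$ in $G$ extends to a $t$-embedding of $H[\mathrm{cl}(X')]$.*

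We show that it extends to the forest $H[Y]$ whenever $\mathrm{cl}(X)\subseteq Y\subseteq\mathrm{cl}(X')$, by induction on $|Y|$. Assume $Y\ne\mathrm{cl}(X)$.

Suppose first that some $w\in Y\setminus\mathrm{cl}(X)$ has degree at most one in $H[Y]$. Extend the embedding to $Y\setminus\{w\}$ by induction.

- If $w$ has degree one, apply Lemma 2.
- If $w$ is isolated and $Y\ne\{w\}$, use Lemma 2 repeatedly to embed an auxiliary pendant path of length $t+1$, attached anywhere. Send $w$ to the image of its last vertex. This is possible because $D>s+t$.
- If $Y=\{w\}$, send $w$ anywhere.

Otherwise, every vertex of $Y\setminus\mathrm{cl}(X)$ has degree at least two in $H[Y]$. Start at one of them and walk in two directions, without backtracking, until $\mathrm{cl}(X)$ is reached. This gives an ear of $\mathrm{cl}(X)$, which must have length greater than $\rho=3(k+1)\ell$.

By Claim 1, at most $k$ of its vertices have degree at least three in $H[Y]$. So it contains a subpath of length $3\ell$ whose inner vertices lie outside $\mathrm{cl}(X)$ and have degree two in $H[Y]$. Remove those inner vertices, apply the induction hypothesis, and restore them by Lemma 3. This proves Claim 2.

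We now prove the following by induction on derivations. *If a fact $R(\bar b)$ holds in $H$, its set $X$ of entries has size at most $k$, and $e$ is a $t$-embedding of $H[\mathrm{cl}(X)]$ in $G$, then $R(e(\bar b))$ holds in $G$.*

For an input relation this is true because $e$ preserves the $t$-type of $\bar b$. For a derived fact, let $X'\supseteq X$ be the set of values of the variables in the last rule application. Extend $e$ to $\mathrm{cl}(X')$ by Claim 2. Its restriction to the closure of the entries of any body atom is again a $t$-embedding, since both closed sets carry the truncated distance of $H$. By induction, the images of all body atoms hold in $G$. Hence so does the image of the head.

Finally, for $\bar b$ as in the lemma we have $\mathrm{cl}(X)\subseteq C$. Apply the statement just proved to the restriction of $f$. $\square$

### 5.4 Eliminating strata

Lemma 4 works in one direction only, and $\rho$ depends on $G$. A compactness argument removes both limitations.

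**Lemma 5.** *If $Q$ is defined by a $(k,t)$-program, then there are $g$ and $t'$ such that $Q$ agrees with one fixed $t'$-local query on all $g$-loose graphs.*

*Proof.* Suppose not. Then for every $j\ge3$ there are $j$-loose graphs $H_j,G_j$ and tuples of the same $j$-type with
$$\bar b_j\in Q(H_j),\qquad\bar a_j\notin Q(G_j).$$
Restrict $j$ to an infinite set along which each distance between two positions of $\bar b_j$ is either constant or tends to infinity. Being at constant distance is an equivalence relation on positions. Because the $j$-types agree, the tuples $\bar a_j$ eventually have the same constant distances, and their other distances also tend to infinity.

Let $C_j$ consist of the entries of $\bar b_j$ and one shortest path between each two entries in equivalent positions. Define $C'_j$ from $\bar a_j$ in the same way. The sizes of these sets are bounded independently of $j$, whereas the girths tend to infinity. For large $j$, each of $H_j[C_j]$ and $G_j[C'_j]$ is therefore a forest with one component for each equivalence class. The distances between different components, measured in $H_j$ or $G_j$, tend to infinity. This has two consequences.

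1. For each fixed $\rho$, the sets $C_j$ and $C'_j$ are $\rho$-closed for all large $j$, by (∗).
2. For large $j$, all these forests are isomorphic to one another by maps respecting the tuples. Indeed, in each component all leaves are entries, and the entries have the prescribed constant distances. A tree is determined by the distances within any labelled set of vertices that includes its leaves.

Let $g_0$ be given by Lemma 4. Fix $j$ so large that $G_j$ is $g_0$-loose, $C'_j$ is $t$-closed, and item 2 applies. Let $\rho$ be given by Lemma 4 for this graph $G_j$. Now choose $i\ge j$ so large that $H_i$ has girth greater than $(k+1)\rho$ and $C_i$ is $\rho$-closed.

The isomorphism $H_i[C_i]\to G_j[C'_j]$ is a $t$-embedding in $G_j$, and it sends $\bar b_i$ to $\bar a_j$. Lemma 4 gives $\bar a_j\in Q(G_j)$, a contradiction. $\square$

*Proof of Theorem 1.* We use induction on strata. Equality and the edge relation are $1$-local. Suppose that all relations available to a stratum agree with local queries on sufficiently loose graphs. There are finitely many of them, so common values of $g$ and $t$ can be chosen.

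The complement of a $t$-local query is $t$-local. We may therefore replace every literal over these relations, negated or not, by a positive atom over a $t$-local query. This turns the stratum into a $(k,t)$-program, for some $k$, without changing its result on $g$-loose graphs. Lemma 5 applies to each relation that it defines. $\square$

## 6 Layer queries on hierarchies with cycles

In this section, we apply Theorem 1. In contrast to Proposition 2, recursion now gives no additional layer queries.

**Theorem 2.** *For $S\subseteq\mathbb N^r$, the following are equivalent on the class of all hierarchies, cycles allowed:*

1. *$L_S$ is expressible in stratified Datalog;*
2. *$L_S$ is expressible in cfSPARQL;*
3. *$L_S$ is expressible in SPARQL without path expressions;*
4. *$S$ is a threshold set.*

*Proof.* Assume (4). For each fixed $i$, the condition $\mathrm{lay}(x)\le i$ is a union of conjunctive queries. The query $L_S$ is a Boolean combination of finitely many such conditions on tuples of classes. It can be written with AND, UNION and MINUS, which gives (3). The implications from (3) to (2) and from (2) to (1) follow from Section 2.

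Assume (1), and fix a program for $L_S$. A connected graph $G$ with at least one edge and a distinguished vertex $o$ determines a hierarchy, as follows. Name $o$ by $\top$, and name the other vertices by IRIs different from $\mathit{sc}$ that the program does not mention. For every edge, include an $\mathit{sc}$-triple in each direction. Then $\mathrm{lay}(u)=d_G(o,u)$.

We translate the program into a constant-free program on graphs. Add an argument for $o$ to each defined relation, and use it in place of $\top$. The finitely many other constants, together with $\mathit{sc}$, name no vertices. Eliminate them by making one copy of each relation and rule for every placement of these constants among its arguments or variables. This preserves stratification. The resulting query $Q(o,u_1,\dots,u_r)$ expresses
$$(d_G(o,u_1),\dots,d_G(o,u_r))\in S.$$
Let $g,t$ be given for $Q$ by Theorem 1.

Take $\bar n,\bar n'\in\mathbb N^r$ with $\min(n_i,t+1)=\min(n'_i,t+1)$ for all $i$, and let $M\ge1$ bound their entries. By Lemma 1, there is a $g$-loose graph of degree at least $r$ and girth greater than $4M$. In this graph, choose $r$ paths of length $M$ leaving a vertex $o$ through different neighbours. Let $u_i$ and $u'_i$ be the vertices at positions $n_i$ and $n'_i$ on the $i$-th path.

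Every path of length at most $2M$ in this graph is shortest. Hence $d(o,u_i)=n_i$ and $d(u_i,u_j)=n_i+n_j$ for $i\ne j$, and similarly for the primed vertices. The tuples $(o,\bar u)$ and $(o,\bar u')$ thus have the same $t$-type. So $\bar n\in S$ if and only if $\bar n'\in S$, which proves (4). $\square$

**Corollary 1.** *On hierarchies that may contain cycles, neither cfSPARQL nor stratified Datalog expresses the same-layer or the adjacent-layer query.*

Theorem 1 also applies directly to shortest-path queries.

**Corollary 2.** *None of the following queries is expressible in stratified Datalog or in FO(TC), even on finite connected regular undirected graphs:*

1. *the distance query $d(x,y)\le d(x',y')$;*
2. *"$d(x,y)$ is even";*
3. *"$z$ lies on a shortest path from $x$ to $y$".*

*Proof.* Suppose that one of them is expressible, and take $g,t$ from Theorem 1. Choose a $g$-loose graph of girth greater than $4t+8$, and three paths leaving a vertex $o$ through different neighbours. Let $u,v,w$ be at distance $t+1$ from $o$, one on each path. Let $u'$ be the next vertex after $u$ on its path.

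In each of the following cases, the two tuples have the same $t$-type, but the query accepts exactly one of them.

1. For the distance query, take $(o,u,o,v)$ and $(o,u',o,v)$.
2. For parity, take $(o,u)$ and $(o,u')$.
3. For shortest paths, take $(x,y,z)=(u,v,o)$ and $(x,y,z)=(u,v,w)$. $\square$

**Remark 2.** The third query is what a GQL `shortest` pattern returns when it binds the two endpoints and one intermediate node. Thus, on unordered graphs, the FO(TC) translation of [7] cannot be extended to this restrictor. No complexity assumption is needed for this conclusion.

### 6.1 Overview

The following table collects the results on hierarchies.

| Language and inputs | Same layer | Layer queries $L_S$ | Same depth |
|---|---|---|---|
| cfSPARQL, acyclic | yes | include order and adjacency | no |
| Stratified Datalog, acyclic | yes | exactly unary polynomial time | left open |
| Either language, cycles allowed | no | exactly the threshold sets | not defined |

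## 7 Conclusions

We have determined when context-free SPARQL can recognize that two classes lie in the same layer. In an acyclic hierarchy, longest paths supply a scale, and one linear grammar with negation measures shortest paths against it. With cycles this fails, and no finite number of strata of recursion and negation repairs it. The underlying collapse theorem also shows that comparing shortest-path lengths lies outside stratified Datalog and transitive closure logic on unordered finite graphs.

Three questions remain. First, we do not know whether stratified Datalog can compare depths in acyclic hierarchies, since Proposition 3 covers only cfSPARQL. Second, our hard instances have large degree and are expanders, so the argument says nothing about classes such as planar graphs. Third, the threshold in Theorem 1 comes from compactness, and we have no bound on it in terms of the program.
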